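# Erdős–Szekeres numbers in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g^{(d)}(k)$ be the least $n$ such that any $n$ points in general position in $\mathbb R^d$ include $k$ points in convex position. The exact value is known for $k\le \frac{3d}{2}+1$, but already for $k=2d$ the published upper bounds are exponential in a power of $d$. We show that
$$g^{(d)}(k)\le k\cdot 2^{O(\log^2\kappa\,\log\log\kappa)},\qquad \kappa=\max\{4,k/d\},$$
whenever $2\le d<k\le 2^d$. Thus $g^{(d)}(k)$ is linear in $k$ for $k=O(d)$ and quasi-polynomial in $k$ for $d\ge\log_2 k$. The proof uses a dimension reduction that divides $k$ by the dimension instead of subtracting it. We also determine $\log\log g^{(d)}(k)$ up to an absolute constant factor for all $k\ge d+2\ge 4$. It follows that quasi-polynomially many points suffice if and only if $d=\Omega(\log k/\log\log k)$. The last two results also hold for non-degenerate acyclic chirotopes.

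## 1 Introduction

A finite set in $\mathbb R^d$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. It is in *convex position* if none of its points lies in the convex hull of the others. A *$k$-gon* is a set of $k$ points in convex position.

**Theorem 1** (Erdős and Szekeres [9]). *For all $d\ge2$ and $k\ge1$ there is a least integer $g^{(d)}(k)$ such that every set of at least $g^{(d)}(k)$ points in general position in $\mathbb R^d$ contains a $k$-gon.*

In the plane, Erdős and Szekeres [10] proved $g^{(2)}(k)>2^{k-2}$, and Suk [21] proved $g^{(2)}(k)\le 2^{k+o(k)}$. A recent preprint [22] narrows the gap to a polynomial factor.

### 1.1 Fixed dimension

A generic projection shows that $g^{(d)}(k)$ is non-increasing in $d$. Károlyi [14] projected from a vertex to obtain
$$g^{(d)}(k)\le g^{(t)}(k-d+t)+d-t\qquad(2\le t\le d<k).\tag{1}$$
Pohoata and Zakharov [18] proved $g^{(3)}(k)=2^{o(k)}$, and Shao [20] improved this to $2^{O(k^{32/33}\log k)}$. A construction of Károlyi and Valtr [15] gives $g^{(d)}(k)\ge 2^{\Omega(k^{1/(d-1)})}$.

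### 1.2 Growing dimension

Much less is known when $d$ grows with $k$. By work of Bisztriczky, Harborth and Soltan [4, 5] (see also [17]),
$$g^{(d)}(k)=2k-d-1\qquad\text{for } d+2\le k\le \tfrac{3d}{2}+1 .$$
Scheucher [19] used SAT solvers to treat some of the first cases beyond this range. He obtained $g^{(3)}(7)=13$, $g^{(4)}(8)\le13$ and $g^{(5)}(9)\le13$.

These values are small. Nevertheless, the best published estimate for $g^{(d)}(2d)$ that we know of is $2^{O(d^{32/33}\log d)}$, which comes from dimension 3.

### 1.3 Chirotopes

Scheucher's upper bounds hold for all non-degenerate acyclic chirotopes of rank $d+1$. We write $\tilde g^{(d)}(k)\ge g^{(d)}(k)$ for the Erdős–Szekeres number in this larger class. Holmsen, Mojarrad, Pach and Tardos [13] extended Suk's bound to $\tilde g^{(2)}(k)$.

## 2 Our results

Logarithms are binary. All implied constants are absolute unless stated otherwise; in particular, they do not depend on $d$.

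**Theorem 2.** *Let $2\le d<k\le 2^d$ and $\kappa=\max\{4,k/d\}$. Then*
$$g^{(d)}(k)\le k\cdot 2^{O(\log^2\kappa\,\log\log\kappa)} .$$

This follows from two independent results. The first is a multiplicative counterpart of (1).

**Theorem 3.** *There is an absolute constant $C$ such that, for all $2\le t\le d<k$,*
$$g^{(d)}(k)\le 160\,k\cdot g^{(t)}\big(\lceil Ct^4k/d\rceil\big).$$

So every bound in a fixed dimension transfers to all higher dimensions, with $k$ replaced by $O(k/d)$, at the price of a factor $O(k)$. The second result lets us take $t$ logarithmic in $k/d$.

**Theorem 4.** *For all $d\ge2$ and $k\ge d+2$,*
$$\log g^{(d)}(k)=O\big(k^{8/(d-1)}\log^2k\,\log\log k\big)
\quad\text{and}\quad
\log \tilde g^{(d)}(k)=O\big(k^{8/(d-1)}\log^3k\big).$$

We have not optimized the constant 8, since our concern is the uniformity in $d$. Together with the Károlyi–Valtr bound, Theorem 4 shows where the Erdős–Szekeres numbers become quasi-polynomial.

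**Corollary 5.** *For all $d\ge2$ and $k\ge d+2$, both $\log\log g^{(d)}(k)$ and $\log\log\tilde g^{(d)}(k)$ are*
$$\Theta\Big(\frac{\log k}{d}+\log\log k\Big).$$
*In particular, for $d=d(k)$ in this range, each of $g^{(d)}(k)$ and $\tilde g^{(d)}(k)$ is at most $2^{(\log k)^{O(1)}}$ if and only if $d=\Omega(\log k/\log\log k)$.*

| Range ($k\ge d+2$, $d\to\infty$) | $g^{(d)}(k)$ |
|---|---|
| $k\le 3d/2+1$ | $2k-d-1$ |
| $k\le\alpha d$, with $\alpha$ fixed | $\Theta_\alpha(k)$ \* |
| $k\le d\,2^{(\log d)^c}$, with $c<1/2$ fixed | $k^{1+o(1)}$ \* |
| $k\le 2^d$ | $\le k^{O(\log k\log\log k)}$ \* |
| $k\le d^{O(d)}$ | $\le 2^{(\log k)^{O(1)}}$ \* |

*Table 1: Erdős–Szekeres numbers in growing dimension. The starred bounds are proved here.*

We prove Theorem 3 in Section 4 and Theorem 4 in Section 5. Theorem 2 and Corollary 5 are derived in Section 6.

## 3 Preliminaries

From now on, a *chirotope* is non-degenerate, acyclic and of rank $d+1$. We denote its ground set by $X$. For a point set, the *covectors* are the sign vectors of affine functions on $X$.

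A *tope* is a covector without zeros. A *cut at $x$* is a covector whose only zero is $x$. A covector *splits* a set if it takes both values $+$ and $-$ on it.

### 3.1 Gons and covectors

The following facts are elementary for point sets. For chirotopes, see [6, Chapters 3, 5 and 9].

1. A set $Y$ is in convex position if and only if, for every $y\in Y$, some covector is zero on $y$ and positive on $Y\setminus\{y\}$.
2. Every element of a set $P$ lies in the convex hull of at most $d+1$ extreme elements of $P$. A tope that is constant on a set is constant on its convex hull.
3. The topes correspond to the cells of a centrally symmetric arrangement of pseudospheres on $\mathbb S^d$, with one pseudosphere for each element. Every intersection of closed sides is a sphere or a ball. Likewise, the cuts at $x$ correspond to the cells of such an arrangement on $\mathbb S^{d-1}$, in which each point lies on at most $d-1$ pseudospheres.

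For a point set, the last arrangement consists of the great spheres orthogonal to the vectors $y-x$.

Contracting an extreme element preserves acyclicity. By Fact 1, a $k$-gon of the contraction is a $k$-gon of the original chirotope. Hence
$$\tilde g^{(d)}(k)\le\tilde g^{(t)}(k)+d-t\qquad(2\le t\le d<k).\tag{2}$$

### 3.2 Tools

**Forster's theorem** [11]. *Consider $n>D$ vectors in $\mathbb R^D$, any $D$ of which are linearly independent. After applying a suitable invertible linear map and rescaling each vector to unit length, the vectors satisfy $\frac1n\sum_v\langle v,w\rangle^2=\|w\|^2/D$ for all $w\in\mathbb R^D$.*

**The $\varepsilon$-net theorem** [12]. *Consider a set system of VC-dimension at most $r$ on a finite probability space, where $r\ge1$, and let $0<\varepsilon\le\frac12$. Then some $O(\frac r\varepsilon\log\frac r\varepsilon)$ points meet every set of the system that has measure greater than $\varepsilon$.*

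We also use two standard properties of such a system [16, Chapter 10]. It has at most $(M+1)^r$ traces on any $M$ points. A fixed Boolean combination of its sets gives a system of VC-dimension $O(r)$.

## 4 A multiplicative dimension reduction

To prove Theorem 3, we select many nearly orthogonal clusters and find a gon in a $t$-dimensional projection of each. The projections are coupled so that many of these gons have large parts that fit together.

Let $C=51200$ and $s=\lceil Ct^4k/d\rceil$. If $d\le Ct^4$, then $s\ge k$ and the theorem follows by projection. So assume $d>Ct^4$.

Suppose that a set of $n\ge160k\,g^{(t)}(s)$ points in general position in $\mathbb R^d$ has no $k$-gon. Pass to homogeneous coordinates and apply Forster's theorem with $D=d+1$. Let $X$ be the resulting set of unit vectors. The covectors are unchanged, and they are now given by linear functions.

### 4.1 Clusters

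Let $Z\subseteq X$ be a maximal set with pairwise distances at least $\frac12$. Equivalently, its pairwise inner products are at most $\frac78$. For a standard Gaussian vector $\xi$, put
$$Z_\xi=\{z\in Z: 1\le\langle\xi,z\rangle<\tfrac87\}.$$
For $y\in Z_\xi$, the linear function $v\mapsto\langle\xi,v\rangle-\langle\xi,y\rangle\langle y,v\rangle$ vanishes at $y$ and is positive on the rest of $Z_\xi$. So $Z_\xi$ is in convex position. Its expected size is at least $|Z|/40$, and therefore $|Z|<40k$.

Assign every vector of $X$ to a nearest element of $Z$. This partitions $X$ into fewer than $40k$ *clusters* of diameter at most 1. Two vectors in the same cluster have inner product at least $\frac12$. At least half of the vectors lie in clusters of size at least $n/(80k)$.

### 4.2 Random projections

Set
$$\eta=\frac1{10\sqrt t},\qquad b=\Big\lfloor\frac{\eta^2D}{8}\Big\rfloor\ge\frac{d}{1600\,t}.$$
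We call the vectors $\pm e_1,\dots,\pm e_t\in\mathbb R^t$ *colors*. Choose $x_1,\dots,x_b\in X$ and colors $\gamma_1,\dots,\gamma_b$ uniformly and independently. For each $i$, define a linear map $\pi_i\colon\mathbb R^D\to\mathbb R^t$ by
$$\pi_i(v)=\sum_{j\ne i}\langle x_j,v\rangle\,\gamma_j .$$
Let $X_i$ consist of those $v$ in the cluster of $x_i$ that satisfy
$$\|\pi_i(v)\|\le\eta\quad\text{and}\quad|\langle x_j,v\rangle|\le\eta\ \text{ for all }j\ne i.\tag{3}$$
The sets $X_i$ are pairwise disjoint, because $\langle x_i,v\rangle\ge\frac12>\eta$ on $X_i$.

For a fixed unit vector $v$, Forster's identity gives
$$\mathbb E\,\|\pi_i(v)\|^2=\mathbb E\sum_{j\ne i}\langle x_j,v\rangle^2\le \frac bD\le\frac{\eta^2}8 .$$
By Markov's inequality, (3) fails with probability at most $\frac14$. This event is independent of $x_i$. Hence, given $x_i$, the set $X_i$ contains at least half of the cluster with probability at least $\frac12$. Altogether, with probability at least $\frac14$,
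$$|X_i|\ge \frac n{160k}\ge g^{(t)}(s).\tag{4}$$

### 4.3 Gons within clusters

Suppose that (4) holds for $i$. Choose a linear map $\pi_i'$ with $\|\pi_i'-\pi_i\|\le\eta$ in operator norm, such that the points
$$\bar v=\frac{\pi_i'(v)}{\langle x_i,v\rangle}\in\mathbb R^t\qquad(v\in X_i)$$
are distinct and in general position. A generic choice works: any $t+1$ vectors of $X$ are linearly independent, so a linear map can take arbitrary values on them. By (3), we have $\|\bar v\|\le4\eta$.

By (4), some $Q_i\subseteq X_i$ is mapped to an $s$-gon. For every $y\in Q_i$, choose a unit vector $w_y\in\mathbb R^t$ with
$$\langle w_y,\bar v-\bar y\rangle>0\qquad\text{for all }v\in Q_i\setminus\{y\}.$$
Every unit vector has inner product at least $1/\sqrt t=10\eta$ with some color. So there are a color $\gamma_i^*$ and a set $Y_i\subseteq Q_i$ such that $|Y_i|\ge s/(2t)$ and
$$\langle w_y,\gamma_i^*\rangle\ge10\eta\qquad\text{for all }y\in Y_i .$$

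Neither $\pi_i$ nor $X_i$ depends on $\gamma_i$, so we can make all these choices without looking at $\gamma_i$. Call $i$ *matched* if (4) holds and $\gamma_i=\gamma_i^*$. Each index is matched with probability at least $1/(8t)$.

Fix an outcome with at least $b/(8t)$ matched indices. Among them there is a set $I$ of at least $b/(16t^2)$ indices with a common color $\gamma$. The union $Y=\bigcup_{i\in I}Y_i$ satisfies
$$|Y|\ge\frac{bs}{32t^3}\ge\frac{ds}{51200\,t^4}\ge k .$$

### 4.4 The union is in convex position

Let $i\in I$ and $y\in Y_i$. Consider the linear function
$$\varphi(v)=\langle w_y,\pi_i'(v)\rangle-\langle w_y,\bar y\rangle\langle x_i,v\rangle .$$
On $Y_i$ it equals $\langle x_i,v\rangle\langle w_y,\bar v-\bar y\rangle$. It is therefore zero at $y$ and positive on $Y_i\setminus\{y\}$.

Now let $v\in Y_j$ with $j\in I\setminus\{i\}$. Since $\gamma_i=\gamma_j=\gamma$,
$$\pi_i'(v)=\langle x_j,v\rangle\gamma-\langle x_i,v\rangle\gamma+\pi_j(v)+(\pi_i'-\pi_i)(v).$$
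The first term has inner product at least $5\eta$ with $w_y$. Each of the other three has norm at most $\eta$. Consequently $\varphi(v)\ge2\eta-4\eta^2>0$.

By Fact 1, the set $Y$ is in convex position. This contradiction proves Theorem 3. $\square$

## 5 Quasi-polynomial bounds

To prove Theorem 4, we build a binary tree of subsets and select one element at each leaf. A cut at that element typically assigns a single sign to each subset branching off the path to the leaf. We show that there are many such sign sequences, and that many sign sequences force a large gon.

### 5.1 Counting sign sequences

Consider pairs $(p,\sigma)\in\{0,1\}^m\times\{+,-\}^m$. A set of pairs is *positive* if any two distinct members $(p,\sigma)$ and $(q,\tau)$ satisfy $p\ne q$ and $\sigma_i=\tau_i=+$, where $i$ is the first index with $p_i\ne q_i$. *Negative* sets are defined in the same way with the sign $-$.

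Let $a^+(\mathcal P)$ and $a^-(\mathcal P)$ be the largest sizes of a positive and of a negative subset of $\mathcal P$. The next lemma is a relative of the product bound for cliques and independent sets that is used in geometric Ramsey theory, for example in [1].

**Lemma 6.** *Every set $\mathcal P$ of pairs satisfies $|\mathcal P|\le2^m a^+(\mathcal P)\,a^-(\mathcal P)$.*

*Proof.* We use induction on $m$; the case $m=0$ is trivial. Write $a^\pm=a^\pm(\mathcal P)$. Partition $\mathcal P$ into $\mathcal P_{0+},\mathcal P_{1+},\mathcal P_{0-},\mathcal P_{1-}$ according to $(p_1,\sigma_1)$.

The union of a positive subset of $\mathcal P_{0+}$ and a positive subset of $\mathcal P_{1+}$ is positive. Deleting the first coordinate in each class and applying induction gives
$$|\mathcal P_{0+}|+|\mathcal P_{1+}|\le2^{m-1}\big(a^+(\mathcal P_{0+})+a^+(\mathcal P_{1+})\big)a^-\le2^{m-1}a^+a^-.$$
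By symmetry, the same bound holds for $|\mathcal P_{0-}|+|\mathcal P_{1-}|$. $\square$

### 5.2 Many distant cuts

Fix $x\in X$ and a probability measure $\mu$ on $X\setminus\{x\}$. The *distance* between two cuts at $x$ is the measure of the set on which they differ. The following packing bound is in the spirit of combinatorial systolic inequalities [2]. We need it to be exponential in $d$ even at constant distance.

**Lemma 7.** *Let $0<\delta\le\frac1{16}$, and suppose that every element has measure at most $\delta/d$. Then there are more than $(16\delta)^{-(d-1)/4}$ cuts at $x$ with pairwise distances greater than $\delta$.*

*Proof.* Let $T_1,\dots,T_N$ be a maximal family of cuts at $x$ with pairwise distances greater than $\delta$. Suppose that $N\le(16\delta)^{-(d-1)/4}$.

Take independent standard Gaussian vectors $\xi_e\in\mathbb R^{d-1}$ for $e\ne x$, and put
$$\Gamma(T)=\sum_{e\ne x}\sqrt{\mu(e)}\;T(e)\,\xi_e .$$
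Let $T,T'$ be at distance at most $4\delta$. Corresponding coordinates $A,B$ of $\Gamma(T)$ and $\Gamma(T')$ are standard Gaussians with correlation $\rho\ge1-8\delta$. For $\rho<1$ and $\lambda=\rho/(1-\rho^2)$,
$$\mathbb E\,e^{-\lambda AB}=\big((1+\lambda(1+\rho))(1-\lambda(1-\rho))\big)^{-1/2}=(1-\rho^2)^{1/2}.$$
Markov's inequality gives
$$\Pr\big[\langle\Gamma(T),\Gamma(T')\rangle\le0\big]\le(16\delta)^{(d-1)/2},$$
and this also holds for $\rho=1$.

For $j<l$, at most one of $\pm T_l$ is within $4\delta$ of $T_j$. By a union bound, we can fix $\Gamma$ so that any two of the cuts $\pm T_1,\dots,\pm T_N$ at distance at most $4\delta$ have images with positive inner product. This includes $\Gamma(T_j)\ne0$, which holds almost surely.

Now identify the cuts at $x$ with the cells on $\mathbb S^{d-1}$ from Fact 3. Let $F_j$ be the union of the closed cells at distance greater than $2\delta$ from $T_j$. Let $\psi_j(z)$ be the Euclidean distance from $z$ to $F_j$.

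Any two cuts whose closed cells contain $z$ differ on at most $d-1$ elements, so their distance is at most $\delta$. By maximality, one of these cuts is within $\delta$ of some $T_j$. All of them are then within $2\delta$ of $T_j$, and so $\psi_j(z)>0$.

Consider the continuous odd map $f\colon\mathbb S^{d-1}\to\mathbb R^{d-1}$ given by
$$f(z)=\sum_{j}\big(\psi_j(z)\,\Gamma(T_j)+\psi_j(-z)\,\Gamma(-T_j)\big).$$
Let $T$ be a cut whose closed cell contains $z$. Every cut $\pm T_j$ with a positive coefficient in this sum is within $2\delta$ of $T$, and there is at least one such cut. Their images have pairwise positive inner products, so $f(z)\neq0$. This contradicts the Borsuk–Ulam theorem. $\square$

### 5.3 Subsets that are rarely split

The next lemma takes the place of the same-type lemma [3]. Part (a) is the standard construction of cuttings by random sampling [8, 16], with the dependence on $d$ made explicit. In part (b), the absence of $k$-gons lets us pass to a simplex, as in [20]. A topological bound on the dual VC-dimension, similar to the one below, appears in [7].

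**Lemma 8.** *There is an absolute constant $c$ with the following property. Let $d\ge2$ and $0<\varepsilon\le1/d$. Suppose that either*

*(a) $X$ is a finite set in $\mathbb R^d$ and $\theta=\varepsilon^{cd}$, or*

*(b) $X$ is the ground set of a chirotope without $k$-gons and $\theta=(\varepsilon/k)^{cd}$.*

*Then every nonempty $P\subseteq X$ has a random subset $S$, always of size at least $\theta|P|$, such that each covector splits $S$ with probability at most $\varepsilon$.*

*Proof.* By the minimax theorem, it suffices to do the following: given a probability distribution $\nu$ on covectors, find one subset of this size that is split with $\nu$-probability at most $\varepsilon$. Put $\varepsilon'=\varepsilon/(d+1)^2$.

(a) Represent the covectors by affine functions $h$. The sets $\{h: h(u)h(v)<0\}$, for $u,v\in\mathbb R^d$, form a system of VC-dimension $O(d)$. An $\varepsilon'$-net gives an arrangement of $\varepsilon^{-O(1)}$ hyperplanes such that any two points in a common closed cell are split with probability at most $\varepsilon'$. Add the facet hyperplanes of a simplex containing $P$, and let $M=\varepsilon^{-O(1)}$ be the total number of hyperplanes.

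Subdivide the bounded cells barycentrically. There are at most $(M+1)^d$ cells, and each has at most $M^d$ flags of faces. Hence some simplex of the subdivision contains a subset $S\subseteq P$ of size at least $(M+1)^{-2d}|P|$. A function that splits $S$ also splits a pair of vertices of this simplex. This has probability at most $\varepsilon$.

(b) Replacing each covector by a tope that agrees with it on its support, we may assume that $\nu$ is supported on topes. We claim that the sets $\{T:T(e)=+\}$, for $e\in X$, form a system of VC-dimension at most $d+1$.

Suppose that the topes $T_1,\dots,T_r$ are shattered. Label the vertices of the $r$-dimensional cross-polytope by $\pm T_1,\dots,\pm T_r$. For a nonempty proper face $F$, let $K(F)$ be the intersection of all closed sides in $\mathbb S^d$ that contain the cells labelling the vertices of $F$. By shattering, there is at least one such side. So $K(F)$ is a full-dimensional proper subset of $\mathbb S^d$, and by Fact 3 it is a ball.

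Moreover, $K(-F)=-K(F)$, and $K(F')\subseteq K(F)$ whenever $F'\subseteq F$. Extending over the faces in order of dimension, we obtain a continuous odd map $\mathbb S^{r-1}\to\mathbb S^d$ that sends each $F$ into $K(F)$. The Borsuk–Ulam theorem gives $r\le d+1$, as claimed.

Consequently, the sets $\{T:T(e)\ne T(e')\}$ have an $\varepsilon'$-net of $M=\varepsilon^{-O(1)}$ topes. The elements have at most $(M+1)^{d+1}$ sign patterns on this net. Let $P'$ be a largest subset of $P$ with a common pattern. Any pair in $P'$ is split with probability at most $\varepsilon'$.

The set $P'$ has fewer than $k$ extreme elements. By Fact 2, there is $\Delta\subseteq P'$ with $|\Delta|\le d+1$ such that $S=P'\cap\operatorname{conv}\Delta$ has size at least $k^{-(d+1)}|P'|$. A tope that splits $S$ also splits a pair in $\Delta$. This has probability at most $\varepsilon$. $\square$

### 5.4 Proof of Theorem 4

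By projection and by (2), we may assume $d\le\lceil\log k\rceil+1$, since $k^{8/(d-1)}\le256$ at this value of $d$. Set
$$N=4k^2,\qquad\delta=\tfrac1{16}N^{-4/(d-1)},\qquad m=\Big\lceil\frac{d+\ln N}\delta\Big\rceil,\qquad\varepsilon=\frac1{4m},$$
and take $\theta$ from the appropriate part of Lemma 8. Suppose that $X$ has at least $(3/\theta)^m$ elements and no $k$-gon. Fix a linear order on $X$.

**The tree.** We define random sets $S_w$ for binary words $w$ of length at most $m$, starting with $S_\emptyset=X$. If $w$ has length less than $m$, divide $S_w$ by a fixed rule into two parts $P_{w0}$ and $P_{w1}$, each containing at least a third of its elements. Then choose $S_{w0}\subseteq P_{w0}$ and $S_{w1}\subseteq P_{w1}$ independently according to Lemma 8.

A set at depth $i$ has at least $(3/\theta)^{m-i}$ elements, so the construction reaches depth $m$. For $p\in\{0,1\}^m$, let $x_p$ be the first element of $S_p$. These elements are distinct.

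Let $p^{(i)}$ be the word $p_1\dots p_{i-1}(1-p_i)$. A cut at $x_p$ is *clean* if it splits none of the sets $S_{p^{(1)}},\dots,S_{p^{(m)}}$. Its signs on these sets then form a sequence $\sigma\in\{+,-\}^m$. Let $\mathcal P$ be the set of all pairs $(p,\sigma)$ that arise from clean cuts.

**There are many pairs.** Fix $p$ and condition on the sets $S_w$ for all prefixes $w$ of $p$. This determines $x_p$ and the sets $P_{p^{(i)}}$, which are pairwise disjoint and avoid $x_p$. The sets $S_{p^{(i)}}$ remain independent, with the distributions from Lemma 8.

Let $y_i$ be the first element of $S_{p^{(i)}}$, and let $\mu$ be the average of the distributions of $y_1,\dots,y_m$. Every element has measure at most $1/m\le\delta/d$. Lemma 7 provides $N$ cuts at $x_p$ with pairwise distances greater than $\delta$. They depend only on the sets on which we have conditioned.

Each of these cuts is clean with probability at least $1-m\varepsilon=\frac34$. For two of them, let $\delta_i$ be the probability that they differ on $y_i$. Then $\sum_i\delta_i>m\delta$, so they agree on all of $y_1,\dots,y_m$ with probability
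$$\prod_i(1-\delta_i)\le e^{-m\delta}\le\frac1N.$$
The expected number of distinct sign sequences of clean cuts at $x_p$ is therefore at least
$$\frac{3N}4-\frac1N\binom N2>k^2 .$$
Summing over $p$, we find an outcome with $|\mathcal P|>2^mk^2$.

**Many pairs give a gon.** By Lemma 6, the set $\mathcal P$ has a positive or a negative subset of size $k$. Negating all cuts if necessary, we may assume that it is positive.

Let $(p,\sigma)$ be a member of this subset, witnessed by the clean cut $T$. Let $(q,\tau)$ be another member, and let $i$ be the first index with $p_i\ne q_i$. Then $x_q\in S_{p^{(i)}}$, and hence $T(x_q)=\sigma_i=+$. Since $T(x_p)=0$, Fact 1 shows that the $k$ elements $x_p$ form a $k$-gon. This is a contradiction.

**The bounds.** We have shown that $\lceil(3/\theta)^m\rceil$ elements force a $k$-gon. Since $d=O(\log k)$, we have
$$m=O\big(k^{8/(d-1)}\log k\big).$$
For point sets, $\log(3/\theta)=O(d\log m)=O(\log k\log\log k)$. For chirotopes, $\log(3/\theta)=O(d\log(km))=O(\log^2k)$. Multiplying by $m$ gives both bounds. $\square$

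## 6 Combining the bounds

*Proof of Theorem 2.* Let $t=\lceil\log\kappa\rceil$. Since $4\le\kappa\le2^d$, we have $2\le t\le d$. The number $s=\lceil Ct^4k/d\rceil$ satisfies $s\ge t+2$ and $\log s=O(t)$, so $s^{8/(t-1)}=O(1)$. Theorem 4 gives $g^{(t)}(s)\le2^{O(t^2\log t)}$, and Theorem 3 completes the proof. $\square$

*Proof of Corollary 5.* The upper bounds follow from Theorem 4. For the lower bounds we need the result of Károlyi and Valtr [15] with its dependence on $d$, so we include a short argument.

Take vectors $v_1,\dots,v_m\in\mathbb R^d$ such that any $d$ or fewer are linearly independent. For a sufficiently small $\zeta>0$, put $x_p=\sum_ip_i\zeta^iv_i$ for $p\in\{0,1\}^m$. Perturb these points very slightly into general position. If $p$ and $q$ first differ at $i$, then the direction of $x_q-x_p$ is arbitrarily close to that of $u_{pq}=(q_i-p_i)v_i$.

Let $Y$ be a subset in convex position, and let $x_p\in Y$. The vectors $u_{pq}$ with $x_q\in Y\setminus\{x_p\}$ lie in an open halfspace bounded by a hyperplane through the origin. Otherwise, $d+1$ of them would contain the origin in the interior of their convex hull, and $x_p$ would not be a vertex of $Y$.

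We can therefore assign to $x_p$ a cell of the arrangement $v_1^\perp,\dots,v_m^\perp$ whose points have positive inner product with all these vectors. Since $u_{qp}=-u_{pq}$, distinct points of $Y$ receive distinct cells. Hence
$$|Y|\le2\sum_{j<d}\binom{m-1}j\le2m^{d-1}.$$

It follows that $\log g^{(d)}(k)\ge(k/2)^{1/(d-1)}-1$. Together with the trivial bound $g^{(d)}(k)\ge k$, this gives
$$\log\log g^{(d)}(k)\ge\max\Big\{\frac{\log k}{d-1}-O(1),\ \log\log k\Big\},$$
as required. $\square$

## 7 Discussion

Theorem 2 determines the order of $g^{(d)}(k)$ when $k/d$ is bounded. In logarithmic dimension our upper bound is only quasi-polynomial, and we have not been able to decide whether $g^{(d)}(k)\le k^{O(1)}$ for $d\ge\log k$. We do not know a polynomial bound even for $g^{(d)}(d^2)$.

The loss comes from Lemma 8, which costs a factor $d^{O(d)}$ at each of $\Theta(d)$ levels when $d=\Theta(\log k)$. By Theorem 3, a polynomial bound in logarithmic dimension would give $g^{(d)}(k)\le k\,\kappa^{O(1)}$ for all $d<k\le2^d$.

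The proof of Theorem 3 uses coordinates throughout, and we do not know whether it has an analogue for chirotopes. In particular, is $\tilde g^{(d)}(\alpha d)=O_\alpha(d)$ for every fixed integer $\alpha\ge2$? A negative answer would show that the chirotope relaxation used in [19] is not always sharp.
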